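# The Limit of Random Consensus: Correcting $d^\varepsilon$ Errors in a Known Subspace in General Position Is Hard Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a vector lies in a known $r$-dimensional subspace of $\mathbb R^d$ in general position, with $d\ge2r$. Random consensus corrects a fraction $O(\log r/r)$ of gross errors in polynomial time, while a constant fraction can be corrected in principle. We prove that, unless NP = RP, no polynomial-time algorithm corrects a fraction $r^{-1+\varepsilon}$ on all such rational inputs, for any $\varepsilon>0$. When $d=3r$, this is just $r^\varepsilon$ errors, although $r$ errors are uniquely correctable.

In particular, for worst-case data in general position, no algorithm can lower the sparsity exponent at which random consensus robust PCA becomes polynomial. This holds even if the subspace is given, the coherence is at most 2, and only one column is corrupted.

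The main step is a deterministic reduction from 3SAT to homogeneous linear systems in $N$ unknowns. Over every field, it separates solutions with $N^\varepsilon$ nonzero entries from solutions with $N^{1-\varepsilon}$, and it preserves uniqueness.

## 1 Introduction

Robust PCA seeks to write a data matrix as $\mathbf M=\mathbf L+\mathbf S$, with $\mathbf L$ of low rank and $\mathbf S$ sparse. Convex methods succeed when $\mathbf L$ is incoherent [2–4]. Pimentel-Alarcón and Nowak [1] replaced incoherence with genericity. Their algorithm, R2PCA, applies random consensus [5] twice. It samples small submatrices until it learns the column space $U$ of $\mathbf L$. Then it samples entries of each column until they agree with $U$.

The cost is exponential in a power of the rank $r$. To tolerate a fraction of about $r^{1-\alpha}$ errors in a column, R2PCA draws up to $2^{(r+1)^{2-\alpha}}$ samples on average. This is polynomial for $\alpha=2$, and superpolynomial for every $\alpha<2$. Yet linear programming corrects a constant fraction of errors when $U$ is Gaussian [6]. One might therefore hope for something much better than sampling on every subspace in general position.

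We show that the threshold $\alpha=2$ belongs to the problem itself. For every $\alpha<2$, correcting one column is NP-hard under randomized reductions, even when $U$ is known.

**Prior work.** Robust PCA is NP-hard when no assumptions are made [7], and planted clique gives an obstruction for coherent matrices [8].

Finding the sparsest solution of a rational linear system is hard to approximate within $2^{\log^{1-\varepsilon}N}$, unless NP has quasi-polynomial algorithms [9, 10]. Constant-factor hardness for the sparsest vector in a real subspace is recent [11]. Polynomial-factor hardness for nearest binary codewords and closest lattice vectors was announced in 2026 [12]. These results do not promise a uniquely correctable error.

For codes over finite fields, decoding beyond half the minimum distance is hard [13]. For Reed–Solomon codes, hardness was recently extended to a polynomial distance below the covering radius [14]. Our instances are real, have the largest possible minimum distance, and have errors on only a fraction $d^{-1+\varepsilon}$ of that distance.

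The closest work is that of Hardt and Moitra [15]. Under general position, they find a hyperplane in $\mathbb R^{r+1}$ when the fraction of outliers is below $1/(r+1)$. They also give a lower bound for subspace recovery, which assumes the Small Set Expansion hypothesis and does not require general position. Our lower bound holds in the model of their algorithm, and assumes only NP ≠ RP.

**Organization of the paper.** Section 2 states the results, Section 3 describes the reduction, and Section 4 discusses its scope. Appendices A and B contain the proofs, and Appendix C gives further consequences.

## 2 Model and Main Results

Let $\mathbf M=\mathbf L+\mathbf S$ be a rational $d\times n$ matrix, and let $U$ be the column space of $\mathbf L$. An entry is *corrupted* if $\mathbf S$ is nonzero there. A subscript $\omega$ denotes restriction to a set of rows. Running time is measured in the bit length of the input. We assume the following.

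- **G1.** $\mathbf L$ has rank $r$, and all its $r\times r$ submatrices are invertible.
- **G2.** Let $\omega$ be any $r+1$ rows. An $(r+1)\times(r+1)$ submatrix of $\mathbf M_\omega$ is singular only if it is uncorrupted. A column of $\mathbf M_\omega$ lies in $U_\omega$ only if it is uncorrupted.
- **A4.** Each row has at most $\frac{n-r}{2(r+1)^\alpha}$ corrupted entries, and each column has at most $\frac{d-r}{2(r+1)^{\alpha-1}}$.

Assumption A4 is from [1]. Conditions G1 and G2 hold almost surely under the genericity assumptions A1–A3 of that paper, and they are all that its proof needs from them. Thus R2PCA recovers $\mathbf L$ within $(d+n-r)2^{(r+1)^{2-\alpha}}$ expected iterations.

The *coherence* of an $r$-dimensional subspace of $\mathbb R^d$ is $d/r$ times the largest diagonal entry of its orthogonal projector. The coherence of $\mathbf L$ is the larger of those of its row and column spaces. Its *condition number* is $\sigma_1/\sigma_r$.

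**Theorem 1.** *Fix $\alpha\in[1,2)$ and an integer $c\ge1$. Consider instances satisfying G1, G2 and A4 in which*

- *$d=3r^c$ and $n=3r^{c+1}$,*
- *only the first column is corrupted, and*
- *$\mathbf L$ has coherence and condition number at most 2.*

*Suppose that a randomized polynomial-time algorithm, given $\mathbf M$ and a basis of $U$, returns $\mathbf L$ with probability at least $2/3$ on every such instance. Then NP = RP.*

We derive Theorem 1 from the following result. The *weight* of a vector is its number of nonzero entries.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$. A deterministic polynomial-time algorithm maps each 3CNF formula $\Phi$ to a $\{0,\pm1\}$ matrix $\mathbf G$ with $N$ columns, such that the following hold over every field.*

1. *If $\Phi$ is satisfiable, then $\ker\mathbf G$ contains a 0/1 vector $\mathbf v^\star$ of weight at most $N^\varepsilon$, with $v^\star_1=1$.*
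2. *If $\Phi$ has exactly one satisfying assignment, then every vector in $\ker\mathbf G$ of weight at most $N^{1-\varepsilon}$ is a multiple of $\mathbf v^\star$.*
3. *If $\Phi$ is unsatisfiable, then $\ker\mathbf G$ has no nonzero vector of weight at most $N^{1-\varepsilon}$.*

## 3 The Reduction

The idea is to read a sparse vector as a short weighted list of assignments. We cannot afford one unknown per assignment, so we store only hashes of the list. The challenge is to ensure, with linear equations, that short hashed lists come from one list of actual assignments.

Suppose that an assignment has symbols $y_1,\dots,y_m$. Hash it to $\sum_j\eta_{\sigma_j}(y_j)$, with a separate seed $\sigma_j$ for each symbol. Also store the lists in which a few symbols are left *open*, that is, unhashed. A list with $y_i$ and $y_j$ open does not depend on $\sigma_i$ or $\sigma_j$. For most values of these seeds, closing the two symbols therefore causes few collisions, however the list was chosen. Since the order of closing is irrelevant, this holds for all pairs at once. A typical entry of the fully hashed list then determines every symbol consistently.

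For the hash we use the lossless expanders of Kalev and Ta-Shma [16], which build on [17]. They handle lists far longer than the number of seeds. Adding hashes resembles the sketch in [18]. Our recursion follows the pattern of axis-parallel tests and proof composition [19, 20], and constraints on lists also appear in [21].

**Projection systems.** Fix a field $\mathbb K$. A *measure* is a $\mathbb K$-valued function on a finite set. Its *atoms* are the points where it is nonzero, and its values there are their *masses*. It is *$R$-sparse* if it has at most $R$ atoms. A collection of measures is $R$-sparse if each member is. The image $\varphi\mu$ of a measure under a map $\varphi$ is obtained by summing over fibers.

A *projection system* over $\mathbb F_q$ is a directed graph with the following data.

- Each node $v$ has a space $\mathbb F_q^{\ell_v}$ and some *checks*. A check is an arbitrary condition on at most three coordinates.
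- Each arc $v\to v'$ has a linear map $\varphi$ between the corresponding spaces.

The *width* is $\max_v\ell_v$, and the *size* is the number of nodes and arcs. A *weighting* gives each node a measure $\mu_v$ whose atoms pass its checks, with $\varphi\mu_v=\mu_{v'}$ on every arc. A *solution* is a weighting in which each measure is a single atom of mass 1.

The system *$R$-encodes* $\Phi$ if one can associate a solution with each satisfying assignment so that every $R$-sparse weighting is a linear combination of these solutions.

A *word* of a node is a vector in its space. A word of an arc is a triple $(y,y',w)$ subject to checks. These say that $w$ lists the partial sums $\sum_{j\le k}\varphi_{ij}y_j$, and that $y'=\varphi y$. Each check involves at most three coordinates, and a word that passes them is determined by $y$.

**Sketches.** A *sketch* consists of a seed set $\mathcal S$, sets $V_A$ for $A\subset[m]$, and maps
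$$\pi_{j,s}:V_A\to V_{A\setminus\{j\}}\qquad(j\in A,\ s\in\mathcal S)$$
that commute for distinct $j$. For $\sigma\in\mathcal S^m$, let $\pi_{A,\sigma}$ be the composition of the $\pi_{j,\sigma_j}$ with $j\in A$.

A *table* is a collection of measures $W_{A,\sigma}$ on $V_A$, for $|A|\le3$. The measure $W_{A,\sigma}$ depends only on the seeds outside $A$, and
$$\pi_{j,\sigma_j}W_{A,\sigma}=W_{A\setminus\{j\},\sigma}\qquad(j\in A).\tag{1}$$
Every measure $\mu$ on $V_{[m]}$ has a table, namely $W_{A,\sigma}=\pi_{[m]\setminus A,\sigma}\,\mu$.

We use two sketches. Let $\Phi$ have $\nu$ variables. We may assume that $\nu$ is large, by adding variables forced to be zero. Set
$$K=\lceil100/\varepsilon\rceil,\qquad R_0=\nu^{K+1},\qquad b=\lceil(\log\log\nu)^2\rceil,\qquad g=\lfloor(12R_0)^{1/b}\rfloor+1,$$
and choose a prime $q\in[\nu^3,2\nu^3]$. For a polynomial $f$, write $J_zf=(f(z),f'(z),\dots,f^{(b-1)}(z))$.

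*The tensor sketch.* For a system of width $\ell\le\nu$, set
$$m=18,\qquad h=\lceil\ell^{1/9}\rceil,\qquad \delta^{-1}=100\,m^3\,m!\,(h+1)^m.$$
Choose $Z\subset\mathbb F_q$ of size $2bgh/\delta$. This is possible because that size is at most $\nu^{19/9+o(1)}$.

A seed $s=(z,i_1,i_2,i_3)\in Z\times[h]^3$ consists of a point and three *selectors*. Regard $y\in\mathbb F_q^h$ as the coefficients of a polynomial $f_y$, and put
$$H_sy=(J_zf_y,\ y_{i_1},y_{i_2},y_{i_3})\in\mathbb F_q^{b+3}.$$
The set $V_A$ consists of arrays with $m$ axes. Axis $j$ has length $h$ if $j\in A$, and length $b+3$ otherwise. The entries lie in $\mathbb F_q$ when we sketch a node, and in $\mathbb F_q^3$ when we sketch an arc. The map $\pi_{j,s}$ applies $H_s$ along axis $j$.

Since $h^m\ge\ell^2$, every word fits in $V_{[m]}$, with one component for each of its parts. We lay out all parts in the same fixed order and pad them with zeros, which are enforced by checks. For any three coordinates of a word, suitable selectors make them appear as coordinates of its image under $\pi_{[m],\sigma}$.

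*The additive sketch.* Here $m$ is the length of the word. Let $\bar m$ be the largest word length in the system. Set $\delta^{-1}=48\bar m^3$ and $g'=2^{\lceil\sqrt{\log\nu}\rceil}$. Let $b'$ be least with $(g')^{b'}>12R_0$, and let $p$ be the least prime with $p\ge4(b')^2g'/\delta$.

Let $\Gamma$ be the polynomials in $\mathbb F_p[x]$ of degree less than $b'$. Fix any injection $y\mapsto\hat y$ from $\mathbb F_q$ into $\Gamma$. For $s\in\mathcal S=\mathbb F_p$, define
$$\eta_s(y)=x^{b'}\hat y\ \bmod\ (x-s)^{b'}.$$
Notice that $\eta_0=0$. Put $V_A=\Gamma\times\mathbb F_q^A$, and call the first component the *offset*. The map $\pi_{j,s}$ deletes the symbol $y_j$ and adds $\eta_s(y_j)$ to the offset.

---

**Algorithm 1: From a formula to a linear system**

**Input:** a 3CNF formula $\Phi$.

Start with a single node with space $\mathbb F_q^\nu$. Its checks say that the coordinates are Boolean and satisfy the clauses.

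**PART 1: Reduce the width.** While the width exceeds $\ell_0=(24(b+3)^{18})^6$, replace the system as follows.

1. Give each old node and each old arc a tensor sketch. Create a node for each measure of its table, and an arc for each equation (1).
2. Copy each check on a word to all nodes $(\emptyset,\sigma)$ of its sketch whose selectors expose the checked coordinates.
3. For each old arc $v\to v'$ and each $\sigma$, join its node $(\emptyset,\sigma)$ to the nodes $(\emptyset,\sigma)$ of $v$ and $v'$. The two maps keep the first and second components, respectively.

**PART 2: Write the equations.**

4. Give each node and each arc an additive sketch. The unknowns are all the values of the measures in its table. Impose (1).
5. For each check on a set $A$ of coordinates, set every $W_{A,\sigma}$ to zero at the points that fail it.
6. For each arc $v\to v'$ and each seed vector $\tau$ of $v$, equate $W_{\emptyset,\tau}$ of $v$ with $W_{\emptyset,\sigma}$ of the arc. Here $\sigma$ equals $\tau$ on the part $y$ and is zero elsewhere. Do the same for $v'$ and the part $y'$.
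7. At one fixed node, set $W_{\emptyset,0}(a)=0$ for $a\ne0$. Make $W_{\emptyset,0}(0)$ the first unknown.

**Output:** the matrix $\mathbf G$ of these equations.

---

## 4 More About the Assumptions

Theorem 1 concerns exact recovery in the worst case, on rational inputs with polynomially many bits. It does not assert hardness on average under an absolutely continuous distribution. Some such distributions are easy [6].

The theorem locates the boundary of polynomial time. It does not show that the running time $2^{(r+1)^{2-\alpha}}$ is optimal when $\alpha<2$. It also leaves open the error fractions of size $r^{-1+o(1)}$ that are much larger than $\log r/r$.

## A Proof of Theorem 1

Here we assume Theorem 2, which is proved in Appendix B. Apply it with $\varepsilon=(2-\alpha)/3$, and put $R=\lfloor N^{1-\varepsilon}\rfloor$. By Valiant and Vazirani [22], it suffices to give a randomized polynomial-time test that never accepts unsatisfiable formulas, and accepts uniquely satisfiable ones with probability at least $1/2$.

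Let $C=\ker\mathbf G$ over $\mathbb Q$, and let $C_0=\{\mathbf v\in C:v_1=0\}$. If $C=C_0$, reject. Otherwise choose $\mathbf y\in C$ with $y_1=1$. Let $k=\dim C_0$. Compute a rational basis $\mathbf B$ of $C_0$ with orthogonal columns whose lengths lie in $[0.99,1]$. Set
$$r=2N,\qquad d=3r^c,\qquad n=3r^{c+1},\qquad\kappa=d/(3N).$$

**Spreading the coordinates.** We begin with a sparse graph, as in the distance amplification of [23]. Let $T=\lceil3(N/R)\ln(12e\kappa)\rceil$. Draw independent, uniformly random $\kappa$-to-one maps $\psi_0,\dots,\psi_T:[d]\to[3N]$. Say that row $i$ is *adjacent* to coordinate $j\in[N]$ if $\psi_l(i)=j$ for some $l$.

The probability that some $N$ rows have no neighbor among some $R$ coordinates is at most
$$\binom dN2^N\Big(1-\frac R{3N}\Big)^{NT}\le(6e\kappa)^Ne^{-TR/3}\le2^{-N}.$$
Assume that this does not happen. Take a maximal matching between any $r$ rows and the coordinates. At least $N$ rows are unmatched, and none of them is adjacent to an unmatched coordinate. Hence
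$$\text{any $r$ rows have a matching that misses fewer than $R$ coordinates.}\tag{2}$$

**The instance.** Let $\mathbf X^0$ be the $d\times(N+r-k)$ matrix whose $(i,j)$ entry indicates that $\psi_0(i)=j$. Obtain $\mathbf X$ by perturbing each entry $(i,j)$ for which $j>N$ or $i$ is adjacent to $j$. Let $\boldsymbol\Theta^0=[\mathbf I_r\ \cdots\ \mathbf I_r]$ be $r\times n$, and obtain $\boldsymbol\Theta^1$ by perturbing all its entries.

All perturbations are independent and uniform on $2^{2(d+n)}$ equally spaced rationals in $[0,\zeta]$, where $\zeta=1/(100dn)$.

Let $\mathbf P$ be the first $N$ columns of $\mathbf X$, and let $\beta=\zeta/(\|\mathbf y\|_1+N)$. Define
$$\mathbf U=\mathbf X\,\mathrm{diag}(\mathbf B,\mathbf I_{r-k}),\qquad\mathbf M=\mathbf U\boldsymbol\Theta^1+\beta\,\mathbf P\mathbf y\,\mathbf e_1^{\mathsf T}.$$
Both matrices can be computed in polynomial time.

Suppose that $\Phi$ is uniquely satisfiable. Then $\mathbf y-\mathbf v^\star=\mathbf B\boldsymbol\theta$ for some $\boldsymbol\theta$. Thus $\mathbf M=\mathbf L+\mathbf S$, where
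$$\mathbf L=\mathbf U\boldsymbol\Theta,\qquad\boldsymbol\Theta=\boldsymbol\Theta^1+\beta\begin{bmatrix}\boldsymbol\theta\\\mathbf 0\end{bmatrix}\mathbf e_1^{\mathsf T},\qquad\mathbf S=\beta\,\mathbf P\mathbf v^\star\mathbf e_1^{\mathsf T}.$$
We now verify the hypotheses of the theorem.

**Sparsity.** Only the first column is corrupted. It has at most
$$N^\varepsilon(T+1)\kappa=O(dN^{2\varepsilon-1}\log N)=o(d\,r^{1-\alpha})$$
errors. Each row has at most one error, and $n-r\ge2(r+1)^2$. So A4 holds for large $N$.

**General position.** We claim that the following are nonzero polynomials in the perturbations:

- (i) $\det\mathbf U_\omega$, for $|\omega|=r$;
- (ii) $\det[\mathbf U\ \ \mathbf P\mathbf v^\star]_\omega$, whenever $|\omega|=r+1$ and $\omega$ contains a row adjacent to the support of $\mathbf v^\star$;
- (iii) the $r\times r$ minors of $\boldsymbol\Theta$.

Claim (iii) is clear. For (i), let $I$ be the coordinates matched in (2). By Theorem 2, a vector of $C$ that vanishes on $I$ is a multiple of $\mathbf v^\star$. Hence $\mathbf B$ is invertible on some $k$ coordinates in $I$. Set the rows of $\mathbf X_\omega$ matched to these coordinates equal to the corresponding unit vectors. Set its other rows equal to the last $r-k$ unit vectors. This makes $\mathbf U_\omega$ invertible.

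For (ii), let $i\in\omega$ be adjacent to a coordinate $j$ with $v_j^\star\ne0$, and apply (2) to $\omega\setminus\{i\}$. No nonzero vector of $C$ vanishes on $I\cup\{j\}$, and coordinate $j$ is not identically zero on $C$. So $[\mathbf B\ \ \mathbf v^\star]$ is invertible on $j$ together with $k$ other coordinates from $I$. Match $i$ to $j$ and argue as before.

There are at most $2^d+2^n$ of these polynomials, each of degree at most $r+1$. By the Schwartz–Zippel lemma, they are all nonzero at our sample with probability $1-o(1)$.

Now (i) and (iii) give G1. By (ii), a corrupted column of $\mathbf M_\omega$ lies outside $U_\omega$. Any $r$ other columns are uncorrupted and span $U_\omega$. This gives G2.

**Coherence and conditioning.** The columns of $\mathbf X^0$ are orthogonal with length $\sqrt\kappa$, and its rows have length at most 1. The rows of $\boldsymbol\Theta^0$ are orthogonal with length $\sqrt{n/r}$, and its columns have length 1. Both $\mathbf X-\mathbf X^0$ and $\boldsymbol\Theta-\boldsymbol\Theta^0$ have norm at most $0.01$.

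Put $\rho=(1.01/0.99)^2<1.05$. The condition number of $\mathbf L$ is then at most $\rho/0.99$, and its row space has coherence at most $\rho$. The projector onto the column space of $\mathbf X$ has diagonal entries at most $\rho/\kappa$. That space contains $U$, so $U$ has coherence at most $3\rho/2<2$.

**The test.** Run the assumed algorithm on $(\mathbf M,\mathbf U)$ up to its time bound, and call its output $\hat{\mathbf L}$. The matrix $\mathbf P$ has full column rank, so the equation
$$\beta\,\mathbf P\mathbf v=(\mathbf M-\hat{\mathbf L})\mathbf e_1$$
has at most one solution. Accept if that solution exists and is a nonzero vector of $C$ of weight at most $R$.

If $\Phi$ is unsatisfiable, we never accept. If it is uniquely satisfiable, we find $\mathbf v^\star$ with probability at least $2/3-o(1)$. ∎

## B Proof of Theorem 2

We first show that both sketches cause few collisions. We then show that every sparse table comes from a sparse measure, and apply this to the two parts of Algorithm 1.

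### B.1 Few collisions

The next lemma is the theorem of Kalev and Ta-Shma [16], adapted to an arbitrary set of evaluation points. We include their argument for completeness.

**Lemma 1.** *Let $b,g,h$ be positive integers. Let $\mathbb F$ be a field of characteristic at least $\max(g,h)$, and let $Z\subset\mathbb F$ be finite and nonempty. If $X$ is a set of polynomials of degree less than $h$ with $2|X|<g^b$, then*
$$\mathbb E_{z\in Z}\,|J_z(X)|\ge\Big(1-\frac{2bgh}{|Z|}\Big)|X|.$$

*Proof.* Consider polynomials $Q(x,Y_0,\dots,Y_{b-1})$ of degree less than $bgh$ in $x$, and less than $g$ in each $Y_l$. Write $Q[f]=Q(x,f,f',\dots,f^{(b-1)})$. This has degree less than $2bgh$. Requiring $Q[f]=0$ for all $f\in X$ imposes at most $2bgh|X|$ linear conditions on $bgh\,g^b$ coefficients. So there is a nonzero solution $Q_0$.

Obtain $Q_{i+1}$ by differentiating $Q_i$ with respect to the variable $Y_l$ of largest index that occurs in it. By the assumption on the characteristic, this sequence ends with a nonzero polynomial in $x$ alone.

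For $f\in X$, let $i(f)$ be the least $i$ with $Q_{i+1}[f]\ne0$. Call $z$ *good* for $f$ if $Q_{i(f)+1}[f](z)\ne0$. All but at most $2bgh$ points are good for $f$. It therefore suffices to show that $J_zf\ne J_z\tilde f$ whenever $z$ is good for two distinct polynomials $f,\tilde f\in X$.

Suppose that $J_zf=J_z\tilde f$. The numbers $Q_i[f](z)$ depend only on $z$ and $J_zf$, so $i(f)=i(\tilde f)=:i$. Let $Y_l$ be the variable of largest index in $Q_i$. The difference $f-\tilde f$ vanishes at $z$ to some exact order $k$ with $b\le k<h$. Taylor expansion gives
$$0=Q_i[f]-Q_i[\tilde f]\equiv Q_{i+1}[\tilde f]\cdot(f-\tilde f)^{(l)}\pmod{(x-z)^{k-l+1}}.$$
But the product on the right vanishes to order exactly $k-l$, a contradiction. ∎

It follows that both sketches satisfy
$$\mathbb E_s\,|\pi_{j,s}(X)|\ge(1-\delta)|X|\qquad\text{for all }X\subset V_A\text{ with }|X|\le6R_0,\text{ and all }j\in A.\tag{3}$$

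For the tensor sketch, view an array as a vector-valued polynomial along axis $j$. Identify its coefficient space with an extension field of $\mathbb F_q$, and apply Lemma 1. This proves (3) even when the selectors are fixed.

For the additive sketch, split $X$ according to the open symbols other than $y_j$. On each part, $\pi_{j,s}$ reduces the polynomial $a+x^{b'}\hat y_j$ modulo $(x-s)^{b'}$, where $a$ is the offset. This remainder is equivalent to the derivatives of order less than $b'$ at $s$. Apply Lemma 1 with parameters $(b',g',2b')$.

**Lemma 2.** *In either sketch, let $\mu$ be a $6R_0$-sparse measure on $V_A$. If $\pi_{A,\sigma}\mu=0$ for all $\sigma$, then $\mu=0$. In the tensor sketch, it suffices to use seeds with any prescribed selectors.*

*Proof.* Suppose that the set $X$ of atoms is nonempty. By (3), some $\sigma$ gives $|\pi_{A,\sigma}(X)|\ge(1-\delta)^m|X|>|X|/2$. Then some atom is alone in its fiber, and its mass cannot cancel. ∎

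### B.2 Sparse tables come from sparse measures

The following lemma is the heart of the argument.

**Lemma 3.** *Let $R\le R_0$. In either sketch, every $R$-sparse table is the table of a $3R$-sparse measure on $V_{[m]}$.*

*Proof.* For a table $W$, define
$$\mathcal X_A=\{(\sigma,w):\sigma\in\mathcal S^m,\ w\text{ is an atom of }W_{A,\sigma}\},\qquad\mathcal X=\mathcal X_\emptyset.$$
We will prove the following.

**Claim.** *If $W$ is $4R$-sparse and $\mathcal X\ne\emptyset$, then there are $F\in V_{[m]}$ and $\lambda\ne0$ such that $W_{\emptyset,\tau}(\pi_{[m],\tau}F)=\lambda$ for at least $2/3$ of all $\tau\in\mathcal S^m$.*

Let us first see why this suffices. Subtract from $W$ the table of the single atom $F$ with mass $\lambda$. At least $2/3$ of the measures $W_{\emptyset,\tau}$ lose an atom, and each of the others gains at most one. So $|\mathcal X|$ drops by at least $|\mathcal S|^m/3$.

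Initially $|\mathcal X|\le R|\mathcal S|^m$. Hence we can repeat this at most $3R$ times, and the table stays $4R$-sparse throughout. When $\mathcal X$ becomes empty, Lemma 2 shows that the whole remaining table is zero. The subtracted atoms form the required measure. It remains to prove the claim.

**Clean points.** Call $(\sigma,u)\in\mathcal X$ *clean* if, for every $A$ with $1\le|A|\le2$, exactly one atom of $W_{A,\sigma}$ maps to $u$. Denote that atom by $u_A$. It has the same mass as $u$. Moreover, $\pi_{i,\sigma_i}u_{\{i,j\}}=u_{\{j\}}$. Indeed, (1) shows that $u_{\{j\}}$ has an atom above it, and that atom also lies above $u$.

Fix such a set $A$. Recall that $W_{A,\sigma}$ does not depend on the seeds in $A$, so we may apply (3) to each of them. Under any map, the number of points that share their fiber is at most twice the loss in cardinality. Thus at most $4\delta|\mathcal X_A|$ elements of $\mathcal X_A$ share their fiber with another. The rest inject into $\mathcal X$, so $|\mathcal X_A|\le2|\mathcal X|$. The number that share a fiber is therefore at most $8\delta|\mathcal X|$.

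There are fewer than $m^2$ sets $A$, and every point of $\mathcal X$ has at least one atom above it for each $A$. With $\gamma=8m^2\delta$, we conclude that

- at most $\gamma|\mathcal X|$ points of $\mathcal X$ are not clean;
- for each $j$, at most $\gamma|\mathcal X|$ elements of $\mathcal X_{\{j\}}$ fail to lie above a clean point.

**Walks.** A *step* in direction $j$ with seed $s$ takes a clean point $(\sigma,u)$ to $(\sigma',\pi_{j,s}u_{\{j\}})$, where $\sigma'$ is $\sigma$ with $\sigma_j$ replaced by $s$. The step *succeeds* if it lands on a clean point.

The measures in which direction $j$ is open are the same for $\sigma$ and $\sigma'$. The atoms $u_{\{j\}}$ and $u_{\{i,j\}}$ lie above the new point. Consequently,
$$\text{a successful step in direction $j$ preserves the mass, the atom $u_{\{j\}}$, and every atom $u_{\{i,j\}}$.}\tag{4}$$

Start at a uniformly random point of $\mathcal X$. Take steps in prescribed directions with independent uniform seeds, stopping at the first failure. The starting point is unclean with probability at most $\gamma$.

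Suppose that, before a step in direction $j$, each clean point is occupied with probability at most $1/|\mathcal X|$. A given pair $(\sigma',u_{\{j\}})\in\mathcal X_{\{j\}}$ can arise from at most $|\mathcal S|$ clean points. From each, it arises with conditional probability $1/|\mathcal S|$. So it arises with total probability at most $1/|\mathcal X|$. It follows that the step fails with probability at most $\gamma$, and that the same occupation bound holds afterwards. Therefore
$$\text{a walk of $m$ steps fails with probability at most $(m+1)\gamma$.}\tag{5}$$

**The claim for the additive sketch.** At a clean point, read the symbol $y_i$ from $u_{\{i\}}$. The same symbol appears in every $u_{\{i,j\}}$. By (4), a successful step preserves all of $y_1,\dots,y_m$. It then also preserves
$$a=u-\sum_i\eta_{\sigma_i}(y_i).$$

Walk once in each direction, with seeds $\tau_1,\dots,\tau_m$. By (5), the walk succeeds with probability at least $2/3$. Fix a starting point for which this remains true. The claim holds with $F=(a,y_1,\dots,y_m)$ and with $\lambda$ equal to the mass of that point.

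**The claim for the tensor sketch.** Draw a random starting point, and independent uniform seeds $s_{j,0},\dots,s_{j,h}$ for each direction $j$. Consider all walks that step once in each direction, in any order, using one of the seeds drawn for that direction. There are $m!\,(h+1)^m$ of them. By (5) and our choice of $\delta$, they all succeed with probability at least $5/6$.

Also, with probability at least $1-mh^2/|Z|\ge5/6$, the seeds $s_{j,1},\dots,s_{j,h}$ have distinct evaluation points for every $j$. Suppose that both events occur.

By (4), two consecutive steps in directions $i$ and $j$ end at the image of $u_{\{i,j\}}$ under the two new seeds. So they commute. The endpoint of a walk thus depends only on the vector $\tau$ of seeds that it uses. Call this endpoint $u^\tau$. It has the same mass $\lambda$ as the starting point.

Assemble the $u^\tau$ into one block array, with $h+1$ blocks along each axis. Let $E_j$ be the matrix obtained by stacking $H_{s_{j,0}},\dots,H_{s_{j,h}}$. By taking direction $j$ last, we see that the blocks on any line in direction $j$ are images of a single atom $u_{\{j\}}$. Hence every fiber of the array along axis $j$ lies in the range of $E_j$.

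An array with this property for all $j$ lies in the tensor product of these ranges. So there is $F\in V_{[m]}$ such that
$$u^\tau=\pi_{[m],\tau}F\qquad\text{for every }\tau\text{ in the grid.}$$

A polynomial of degree less than $h$ is determined by its values at $h$ distinct points. Hence $F$ is already determined by the starting point and the seeds $s_{j,k}$ with $k\ge1$. Fix these so that our two events have joint conditional probability at least $2/3$. The remaining vector $\tau=(s_{1,0},\dots,s_{m,0})$ is uniform, and the claim follows. ∎

### B.3 Analysis of Part 1

**Lemma 4.** *Let $R\le R_0$. Suppose that a system of width $\ell\in(\ell_0,\nu]$ $3R$-encodes $\Phi$. Then one round of Part 1 gives a system of width at most $\sqrt\ell$ that $R$-encodes $\Phi$. The size grows by a factor $O(\ell^{44}(bg)^{18})$.*

*Proof.* The new width is at most
$$3h^3(b+3)^{18}\le24\,\ell^{1/3}(b+3)^{18}\le\sqrt\ell.$$
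Since $|\mathcal S|=|Z|h^3=O(bgh^{22})$, the size grows by a factor $O(|\mathcal S|^{18})=O(\ell^{44}(bg)^{18})$.

Every old weighting determines measures on the words of all nodes and arcs. Their tables form a new weighting. This map is linear, and it takes solutions to solutions. So it suffices to show that every $R$-sparse new weighting is the image of a $3R$-sparse old one.

By Lemma 3, the table of each old node or arc comes from a $3R$-sparse measure $\mu$. Fix one of its checks, and let $\mu'$ be the restriction of $\mu$ to the words that fail it. Choose selectors that expose the checked coordinates. Words that pass and words that fail then have different images. Step 2 therefore gives $\pi_{[m],\sigma}\mu'=0$ for all $\sigma$ with those selectors. By Lemma 2, $\mu'=0$. Thus all atoms pass all checks.

Now consider an old arc $v\to v'$. By step 3, the first marginal of its measure has the same image as $\mu_v$ under every $\pi_{[m],\sigma}$. Their difference is $6R$-sparse, so Lemma 2 shows that they are equal. Likewise, the second marginal equals $\mu_{v'}$.

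Every atom of the arc's measure satisfies $y'=\varphi y$ and is determined by $y$. Hence $\varphi\mu_v=\mu_{v'}$, and the arc's measure is the one determined by $\mu_v$. ∎

The initial system $R_0$-encodes $\Phi$, because its weightings are exactly the measures on satisfying assignments. After $i$ rounds, the width is at most $\nu^{2^{-i}}$. So there are at most $\log_2\log_2\nu$ rounds, and each divides the encoding parameter by 3. The final system thus $3\nu^K$-encodes $\Phi$.

Its width is at most $\ell_0=(\log\log\nu)^{O(1)}$. Its size is at most
$$\nu^{44(1+1/2+1/4+\cdots)}\,(bg)^{O(\log\log\nu)}=\nu^{88+o(1)},$$
because $g=\nu^{O(1/(\log\log\nu)^2)}$. The essential point is that the exponent 88 does not depend on $K$.

Part 1 writes down only linear maps and checks, and never lists the spaces at the nodes. It therefore takes polynomial time.

### B.4 Analysis of Part 2

Words now have length $\bar m=(\log\log\nu)^{O(1)}$. Hence $b'=O(\sqrt{\log\nu})$ and $p\le g'(\log\nu)^{O(1)}$, which gives
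$$p^{\bar m}=\nu^{o(1)},\qquad|\Gamma|=p^{b'}=\nu^{K+1+o(1)}.$$
The tables contain at most $\nu^{88+o(1)}$ measures in total, each with at most $|\Gamma|q^3$ values. So there are fewer than $\nu^{K+100}$ unknowns.

Add unknowns forced to be zero until there are exactly $N=\nu^{K+100}$. By our choice of $K$,
$$\nu^{100}\le N^\varepsilon,\qquad N^{1-\varepsilon}\le\nu^K.$$
The equations have coefficients in $\{0,\pm1\}$, do not depend on $\mathbb K$, and can be written in polynomial time.

Suppose that $\Phi$ is satisfiable. Take the solution associated with a satisfying assignment, and give each of its words offset zero. The resulting tables satisfy steps 4–7. Each measure has one atom, of mass 1. This gives a vector $\mathbf v^\star$ of weight at most $N^\varepsilon$ with $v^\star_1=1$, and proves statement 1.

Now let $\mathbf v\in\ker\mathbf G$ have weight at most $N^{1-\varepsilon}$. All its tables are $\nu^K$-sparse. By Lemma 3, each comes from a $3\nu^K$-sparse measure on pairs (offset, word). As in Lemma 4, step 5 and Lemma 2 show that every atom passes its checks.

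Since $\eta_0=0$, a zero seed simply discards a symbol. So step 6 and Lemma 2 show that, for each arc $v\to v'$, the marginal of its measure on (offset, $y$) is the measure of $v$. Similarly, the marginal on (offset, $y'$) is the measure of $v'$.

It follows that, for each $a\in\Gamma$, the atoms with offset $a$ form a $3\nu^K$-sparse weighting of the system from Part 1. These weightings determine $\mathbf v$.

If $\Phi$ is unsatisfiable, they are all zero, and so $\mathbf v=\mathbf 0$. This proves statement 3.

If $\Phi$ has exactly one satisfying assignment, the weighting with offset $a$ is some multiple $\lambda_a$ of the associated solution. At the node of step 7, we have $W_{\emptyset,0}(a)=\lambda_a$. Hence $\lambda_a=0$ for $a\ne0$, and $\mathbf v=\lambda_0\mathbf v^\star$. This proves statement 2. ∎

## C Additional Results

**Regression and sparse recovery.** Fix $\varepsilon\in(0,1)$, and take $c=1$ and $\alpha=2-\varepsilon$ in Theorem 1. Consider a rational $3r\times r$ matrix $\mathbf U$ whose maximal minors are all nonzero, and a vector $\mathbf m$ that differs from some $\mathbf U\boldsymbol\theta$ in at most $r^\varepsilon$ entries. Unless NP = RP, no polynomial-time algorithm recovers $\boldsymbol\theta$ from every such pair. The minimum distance here is $2r+1$, so $\boldsymbol\theta$ would remain unique with $r$ errors.

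Passing to a parity-check matrix gives the same conclusion for recovering an $r^\varepsilon$-sparse vector from a $2r\times3r$ measurement matrix in which every $2r$ columns are independent.

**Hyperplane recovery.** The rows of $[\mathbf U\ \ \mathbf m]$ are points in $\mathbb R^{r+1}$, and all but a fraction $r^{-1+\varepsilon}$ of them lie on one hyperplane. By G2, a set of $r+1$ of these points is dependent exactly when all of them lie on it. Finding the hyperplane reveals $\boldsymbol\theta$. So, unless NP = RP, the outlier fraction $1/(r+1)$ achieved for hyperplanes in [15] cannot be improved by any polynomial factor.

**Approximation.** By statements 1 and 3 of Theorem 2, the minimum weight of a nonzero vector in a subspace of $\mathbb K^N$ is NP-hard to approximate within $N^{1-\varepsilon}$, for every $\varepsilon>0$. The reduction is deterministic, and $\mathbb K$ may be $\mathbb Q$ or any fixed finite field. Adding the equation $v_1=1$ gives the same bound for the sparsest solution of a linear system.

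Likewise, the lattice $\ker\mathbf G\cap\mathbb Z^N$ gives the factor $N^{1/2-\varepsilon}$ for the Euclidean shortest vector problem, because an integer vector of weight $w$ has length at least $\sqrt w$. Work on codes and lattices is moving quickly, and we make no priority claim for the finite-field and lattice consequences.

## References

[1] D. Pimentel-Alarcón and R. Nowak. Random consensus robust PCA. *AISTATS*, 2017.

[2] E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[3] V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 2011.

[4] D. Hsu, S. Kakade and T. Zhang. Robust matrix decomposition with outliers. arXiv:1011.1518.

[5] M. Fischler and R. Bolles. Random sample consensus. *Comm. ACM*, 1981.

[6] E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.

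[7] N. Gillis and S. Vavasis. On the complexity of robust PCA and ℓ1-norm low-rank matrix approximation. *Math. Oper. Res.*, 2018.

[8] Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2015.

[9] S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 1997.

[10] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theor. Comput. Sci.*, 1998.

[11] V. Bhattiprolu, V. Guruswami, E. Lee and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. *FOCS*, 2025.

[12] OpenAI. Preprint on polynomial-factor hardness of the closest vector problem, 2026. Cited from memory, and not used in our proofs.

[13] I. Dumer, D. Micciancio and M. Sudan. Hardness of approximating the minimum distance of a linear code. *IEEE Trans. Inf. Theory*, 2003.

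[14] D. Wan and J. Zhang. NP-hardness of bounded distance decoding for Reed–Solomon codes. arXiv:2609.29120.

[15] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[16] I. Kalev and A. Ta-Shma. Unbalanced expanders from multiplicity codes. *RANDOM*, 2022.

[17] V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.

[18] R. Pagh. Compressed matrix multiplication. *ACM Trans. Comput. Theory*, 2013.

[19] L. Babai, L. Fortnow and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Comput. Complexity*, 1991.

[20] S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *J. ACM*, 1998.

[21] L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022.

[22] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 1986.

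[23] N. Alon, J. Bruck, J. Naor, M. Naor and R. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Trans. Inf. Theory*, 1992.
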